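# Asymptotic Consensus without Exact Consensus: the Smallest Contraction Rate and the Price of Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how quickly $n$ agents in a dynamic network can converge to a common value if the network does not allow them to agree exactly. Függer, Nowak, and Schwarz showed that the contraction rate is then at least $1/(D+1)$, where $D$ is the $\alpha$-diameter of the network model. They also showed that, for scalar values, plain averaging is optimal in the model of all non-split graphs. We study how far these results extend.

We prove that the smallest contraction rate achievable in a network model in which exact consensus is unsolvable is $(1+O(1/n))\,2^{-(n-1)^2}$. For all large $n$ and every even $D$ between $6n$ and $(1-o(1))\,2^{(n-1)^2}$, we construct a non-split model of $\alpha$-diameter $D$ whose optimal rate is exactly $1/(D+1)$. Adding a fixed number of graphs leaves this rate unchanged, but forces a rate of at least $1/2$ on every convex combination algorithm, even one with unbounded memory. For scalar values in non-split models without exact consensus, leaving the convex hull of the received values can thus speed up convergence by a factor of $(n-1)^2+O(1/n)$, and by no more. Our algorithms are deterministic and use identifiers, knowledge of the model, and unbounded messages.

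## 1 Introduction

*Asymptotic consensus* asks a group of agents to move their output values toward one common point in the convex hull of their inputs. Its terminating variant, *approximate consensus*, asks for decisions within distance $\varepsilon$ of each other. Both problems matter most when communication is too unreliable for *exact consensus*. In this work we ask how much speed is compatible with that degree of unreliability.

Agents communicate in rounds, and an adversary picks each round's directed communication graph from a known set $\mathcal N$, the *network model*. Speed is measured by the *contraction rate* of Függer, Nowak, and Schwarz [11]. This is the asymptotic factor per round by which the set of still reachable limits shrinks. A rate of $2^{-b}$ amounts to $b$ bits of agreement per round.

**Solvability and Algorithms.** Asymptotic consensus is solvable exactly when every graph of the model has a root [4]. If every graph is *non-split*, meaning that any two agents have a common in-neighbor, then the midpoint algorithm achieves rate $1/2$ for scalar values [5]. It is a *convex combination algorithm*: each new output lies in the convex hull of the outputs just received.

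Függer et al. [11] asked whether algorithms that leave this hull, or that remember the past, can be faster. They traced the question to Dolev et al. [8]. They proved that such algorithms gain nothing in the model of all non-split graphs, where the optimal scalar rate is $1/3$ for two agents and $1/2$ for more.

For general models they proved a dichotomy. If exact consensus is solvable, then rate $0$ is achievable. Otherwise the rate is at least $1/(D+1)$, where $D$ is the $\alpha$-diameter of the model. They match this bound for $D=1$ and $D=2$, and nearly match it for asynchronous rounds with crashes, where $D\le n$.

Three questions remain. How wide is the gap in this dichotomy? Can the bound $1/(D+1)$ be improved when $D$ is large? Is averaging close to optimal in every non-split model?

**Contribution.** Set
$$L_n=\frac{n\,2^{(n-1)^2}-1}{n-1}.$$
If exact consensus is unsolvable in a model on $n$ agents, then every algorithm has contraction rate at least $1/L_n$ (Theorem 1). This follows from the bound of [11] by a short counting argument. Since $L_2=3$, it extends the tight bound for two agents.

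Our main construction shows that Theorem 1 is tight up to a factor of $1+O(1/n)$. For all large $n$ and every even $D$ with $6n\le D\le(1-2^{-n/20})\,2^{(n-1)^2}$, we give a non-split model $\mathcal T$ of $\alpha$-diameter $D$ in which exact consensus is unsolvable and the optimal rate is exactly $1/(D+1)$ (Theorem 2). Agents can thus gain $(n-1)^2-o(1)$ bits of agreement per round and still be unable to agree. Moreover, the bound $1/(D+1)$ cannot be improved at any of these pairs $(n,D)$.

We then separate averaging from general algorithms. For $n\ge38$ we give a non-split model $\mathcal L$ in which exact consensus is solvable, but every convex combination algorithm has rate at least $1/2$, whatever it stores and sends. In $\mathcal T\cup\mathcal L$, exact consensus is unsolvable, the optimal rate is still $1/(D+1)$, and the bound $1/2$ for convex combination algorithms persists (Theorem 3). For scalar values and the largest $D$, this gap is asymptotically the largest possible among non-split models without exact consensus (Corollary 2).

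Table 1 collects these bounds. Theorem 4 transfers them to the decision time of approximate consensus.

| network model | arbitrary algorithms | convex combination algorithms |
|---|---|---|
| all non-split graphs, $n\ge3$ | $1/2$ | $1/2$ |
| any non-split model without exact consensus | $[\,1/L_n{}^{*},\ 1/2\,]$ | $[\,1/L_n{}^{*},\ 1/2\,]$ |
| $\mathcal T$ | $1/(D+1)^{*}$ | $[\,1/(D+1),\ 1/2\,]$ |
| $\mathcal L$ | $0^{*}$ | $1/2^{*}$ |
| $\mathcal T\cup\mathcal L$ | $1/(D+1)^{*}$ | $1/2^{*}$ |

*Table 1: Optimal contraction rates for scalar values, with $n$ and $D$ restricted as above. Starred entries are proved here. They hold in every dimension, except that the entries $1/2^{*}$ are then only lower bounds.*

**Related work.** Later work on contraction rates has concentrated on multidimensional values in the model of all non-split graphs. Függer and Nowak [10] obtained a rate independent of the dimension. Aab, Melnyk, and Schmid [1] improved it and proved lower bounds for memoryless, anonymous, coordinate-free algorithms. For the different problem of computing an average by randomized gossip on a static graph, Narayanan [13] showed that non-convex updates can beat convex ones.

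Coulouma, Godard, and Peters [6] characterized the models in which exact consensus is solvable. Closest in spirit to our work, Winkler et al. [14] used exponentially long indistinguishability chains to build models in which exact consensus is solvable but takes exponential time. We use long chains on the other side of the solvability boundary, where they make convergence fast.

These chains are induced paths, or *snakes*, in a product of complete graphs. The double counting in Theorem 1 is classical for snakes; see [2, 3]. Wojciechowski [15] constructed snakes within a constant factor of the maximum length. We need a snake that changes one fixed coordinate at every second step, uses only suitable communication graphs, and has prescribed ends, so we build it directly. The ingredients are standard: a parity-check code, a modular Gray code, and the zigzag labeling familiar from Walecki's path decomposition. Our algorithm generalizes the known subdivision of a segment into three parts for two agents [5, 9, 12].

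## 2 Dynamic System Model

We use the model of [11]. There are $n\ge2$ agents, named by $[n]=\{1,\dots,n\}$. A *communication graph* $G$ is a directed graph on $[n]$ with all self-loops. Agent $i$ *hears* the agents in its in-neighborhood $\mathrm{In}_i(G)$. Let $Q_i$ be the family of subsets of $[n]$ that contain $i$, and let $q=|Q_i|=2^{n-1}$. We identify $G$ with the tuple
$$(\mathrm{In}_1(G),\dots,\mathrm{In}_n(G))\in Q_1\times\dots\times Q_n .$$
Two graphs *differ at* $i$ if their $i$-th entries differ. A *line* in a product set is obtained by letting one entry vary and fixing all others.

A *root* of $G$ is an agent with a path to every agent, and $R(G)$ is the set of roots. A *network model* is a nonempty set of communication graphs. We only consider models in which every graph has a root.

Agents are deterministic and know their identifier and the model $\mathcal N$. In round $t\ge1$, the adversary picks $G_t\in\mathcal N$, and every agent computes its new state from the states of its in-neighbors. The size of states is not bounded. A *configuration* consists of one state per agent, and $C_t$ denotes the configuration after round $t$ of an execution.

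### 2.1 Asymptotic Consensus and Contraction Rate

The state of agent $i$ includes an output $y^i\in\mathbb R^d$, with value $y^i(t)$ after round $t$. Its input is $y^i(0)$. The dimension $d\ge1$ is arbitrary unless specified. An algorithm *solves asymptotic consensus* if, in every execution, all outputs converge to a common limit in the convex hull of the inputs.

It is a *convex combination algorithm* if $y^i(t)$ always lies in the convex hull of $\{y^j(t-1): j\in\mathrm{In}_i(G_t)\}$. The choice of $y^i(t)$ within this hull may depend on everything the agent has ever learned.

The *valency* of a configuration $C$ is the set of limits of the executions in which $C$ occurs. We write $\delta(C)$ for its diameter. The *contraction rate* of an algorithm is the supremum, over all executions, of
$$\limsup_{t\to\infty}\delta(C_t)^{1/t}.$$
Let $\rho(\mathcal N)$ be the infimum of the contraction rates of algorithms that solve asymptotic consensus in $\mathcal N$. Let $\rho_{\rm cvx}(\mathcal N)$ be the same infimum over convex combination algorithms. For $d=1$ and non-split $\mathcal N$, the midpoint algorithm gives $\rho_{\rm cvx}(\mathcal N)\le1/2$ [5].

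### 2.2 Relation to Exact Consensus

Two graphs $G,H\in\mathcal N$ are *$\alpha$-related* in $\mathcal N$ if there is a $K\in\mathcal N$ such that $\mathrm{In}_i(G)=\mathrm{In}_i(H)$ for every $i\in R(K)$. The *$\alpha$-diameter* of $\mathcal N$ is the least $D\ge1$ such that any two of its graphs are joined by a chain of at most $D$ such steps in $\mathcal N$. It is infinite if there is no such $D$. The model is *source-incompatible* if no agent is a root of all its graphs.

We use two known results.

**Proposition 1** ([6, Theorem 4.10]; [11, Section 7]). *Exact consensus is unsolvable in $\mathcal N$ if and only if some model $\mathcal N'\subseteq\mathcal N$ is source-incompatible and has finite $\alpha$-diameter.*

The original criterion asks for a source-incompatible class of an equivalence relation $\beta_{\mathcal N}$. It is shown in [11] that every such class has finite $\alpha$-diameter. Conversely, a model of finite $\alpha$-diameter is by definition a single $\beta$-class, and unsolvability passes to larger models. This gives the form above.

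**Proposition 2** ([11, Sections 7 and 9]). *Suppose that exact consensus is unsolvable in $\mathcal N'\subseteq\mathcal N$ and that $\mathcal N'$ has finite $\alpha$-diameter $D$. Then $\rho(\mathcal N)\ge1/(D+1)$. Moreover, every approximate consensus algorithm for $\mathcal N$ has an execution with input diameter at most $\Delta$ and decision time at least $\log_{D+1}\frac{\Delta}{\varepsilon n}$.*

## 3 Lower Bound for $n$ Agents

**Theorem 1.** *If exact consensus is unsolvable in a model $\mathcal N$ on $n\ge2$ agents, then it is unsolvable in a submodel whose $\alpha$-diameter $D$ satisfies $D+1\le L_n$. In particular, $\rho(\mathcal N)\ge1/L_n$.*

*Proof.* Take $\mathcal N'$ from Proposition 1 and let $D$ be its $\alpha$-diameter. Being source-incompatible, $\mathcal N'$ has at least two graphs. Let $H_0,\dots,H_D$ be a shortest chain between two graphs at distance $D$.

Every agent $i$ fails to be a root of some graph in $\mathcal N'$. Hence any two graphs of $\mathcal N'$ that differ only at $i$ are $\alpha$-related. Since the chain is shortest, a line contains at most two of its graphs, and if it contains two, they are consecutive. Two distinct graphs share at most one line, so at most $D$ lines contain two graphs of the chain.

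Each graph lies on $n$ lines, and there are $nq^{n-1}$ lines in total. Therefore
$$n(D+1)-D\le nq^{n-1},$$
which is equivalent to $D+1\le L_n$. Proposition 2 gives the bound on $\rho(\mathcal N)$. ∎

## 4 Tight Bound for Large $\alpha$-Diameter: Contraction along Tracks

In this section we match both Proposition 2 and Theorem 1.

**Theorem 2.** *Let $n$ be sufficiently large, and let $D$ be even with*
$$6n\le D\le(1-2^{-n/20})\,2^{(n-1)^2}.$$
*There is a non-split model $\mathcal T$ on $n$ agents, of $\alpha$-diameter $D$, in which exact consensus is unsolvable and $\rho(\mathcal T)=1/(D+1)$. This rate is attained by an algorithm. Every in-neighborhood that occurs in $\mathcal T$ has size $2$ or at least $22$.*

The last property is needed only in Section 5. Taking $D$ as large as possible and applying Theorem 1, we get:

**Corollary 1.** *Let $\rho_n$ be the minimum of $\rho(\mathcal N)$ over the models on $n$ agents in which exact consensus is unsolvable. For large $n$,*
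$$\Big(1-\frac1n\Big)\,2^{-(n-1)^2}\le\rho_n\le\big(1+2^{-\Omega(n)}\big)\,2^{-(n-1)^2}.$$

### 4.1 From Tracks to Network Models

Call the elements of $Q_2\times\dots\times Q_n$ *points*, and index their entries by $2,\dots,n$. A communication graph is then a pair $(a,z)$ of a set $a\in Q_1$ and a point $z$.

**Definition 1.** A *track* of length $M$ consists of distinct points $z_0,\dots,z_M$, where consecutive points differ in exactly one entry, and a *label* $a_s\in Q_1$ for each *edge* $z_{s-1}z_s$. It must satisfy the following conditions.

- **(T1)** If two different edges have the same label, then each endpoint of one differs from each endpoint of the other in at least two entries.
- **(T2)** We have $z_0=(\{1,2\},\{1,3\},\dots,\{1,n\})$, and no label has size $n-1$.
- **(T3)** All graphs $(a_s,z_{s-1})$ and $(a_s,z_s)$ are non-split. They are strongly connected, except for $(a_M,z_M)$, whose set of roots is $[n]\setminus\{1\}$.

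Put $D=2M$. The *model of the track*, denoted by $\mathcal T$, consists of the following graphs, arranged in *levels* $0,\dots,D$:

- Level $0$ contains the graphs $K_i=([n]\setminus\{i\},z_0)$ for $2\le i\le n$.
- For $1\le s\le M$, level $2s-1$ contains $(a_s,z_{s-1})$, and level $2s$ contains $(a_s,z_s)$.

These graphs are distinct by (T1) and (T2). We write $K_1$ for the graph on level $D$. For $n=2$ and $M=1$, this is the three-graph model for two agents in [11].

**Lemma 1.** *The model $\mathcal T$ is non-split and has the following properties.*

1. *For every $i\in[n]$, we have $R(K_i)=[n]\setminus\{i\}$. All other graphs are strongly connected.*
2. *If two distinct graphs differ only at agent $1$, their levels lie in $\{2s,2s+1\}$ for some $s$.*
3. *If two distinct graphs differ only at an agent $i\ge2$, their levels are $2s-1$ and $2s$ for some $s$.*
4. *The $\alpha$-diameter is $D$, and exact consensus is unsolvable.*

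*Proof.* Let $i\ge2$. In $K_i$, everyone hears agent $1$, agent $1$ hears everyone but $i$, and no agent other than $i$ hears $i$. Together with (T3), this proves (1) and shows that $\mathcal T$ is non-split.

The graphs whose point is $z_s$ lie on levels $2s$ and $2s+1$, which proves (2).

The two graphs in (3) have the same first entry. By (T2), neither lies on level $0$. By (T1), they come from the same edge, which proves (3).

By (1), two graphs are $\alpha$-related exactly when they differ at no more than one agent. By (2) and (3), such a step changes the level by at most one. Conversely, graphs on equal or consecutive levels are $\alpha$-related. So the $\alpha$-diameter is $D$. The model is source-incompatible by (1), and Proposition 1 applies. ∎

### 4.2 An Algorithm for Tracks

A *run* consists of inputs $\xi^1,\dots,\xi^n\in\mathbb R^d$ and a finite sequence $G_1,G_2,\dots$ of graphs in $\mathcal T$. The *view* of agent $i$ at time $0$ is $(i,\xi^i)$. Its view at time $t\ge 1$ consists of $i$ and the views at time $t-1$ of the agents in $\mathrm{In}_i(G_t)$.

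To each run we assign nested segments with endpoints $u_t$ and $v_t$. Let $u_0=\xi^1$ and $v_0=\xi^2$. For $t\ge1$, put
$$w_j=u_{t-1}+\frac{j}{D+1}\,(v_{t-1}-u_{t-1}),\qquad 0\le j\le D+1 .$$
If $G_t$ has level $\lambda$, the new endpoints are $w_\lambda$ and $w_{\lambda+1}$. The one with even index is $u_t$, and the one with odd index is $v_t$. Thus
$$\|u_t-v_t\|=(D+1)^{-t}\,\|\xi^1-\xi^2\|.$$

An agent does not know the run. The next lemma shows that its view nevertheless locates the segment, with a delay of $n-2$ rounds.

**Lemma 2.** *Let $T\ge0$. If some agent has the same view at time $T+n-2$ in two runs, then their segments satisfy $u_T=u'_T$ or $v_T=v'_T$.*

*Proof.* Let $S_t$ be the set of agents whose views at time $t$ differ in the two runs. Then $S_{t-1}\subseteq S_t$, and:

$(*)$ An agent outside $S_t$ has the same in-neighbors in $G_t$ and $G'_t$, and none of them lies in $S_{t-1}$.

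Suppose that $2\le|S_{t-1}|<n$. By Lemma 1(1), the set $S_{t-1}$ contains a root of $G_t$, so some edge of $G_t$ leaves it. Then $|S_t|>|S_{t-1}|$ by $(*)$. Since $S_{T+n-2}\ne[n]$, it follows that $S_T\subseteq\{i\}$ for some agent $i$.

We show by induction on $t\le T$ that $v_t=v'_t$ if $i=1$, and that $u_t=u'_t$ if $i\ge2$. For $t=0$ this holds because the inputs agree outside $i$. For $t\ge1$, the graphs $G_t$ and $G'_t$ differ at most at $i$, by $(*)$. There are two cases.

*Case $S_{t-1}=\emptyset$.* The runs coincide up to time $t-1$, so they use the same points $w_j$ in round $t$. If $G_t=G'_t$, we are done. Otherwise, for $i=1$, Lemma 1(2) gives $v_t=v'_t=w_{2s+1}$. For $i\ge2$, Lemma 1(3) gives $u_t=u'_t=w_{2s}$.

*Case $S_{t-1}=\{i\}$.* By $(*)$, no other agent hears $i$ in either graph. Lemma 1(1) forces $G_t=G'_t=K_i$. If $i=1$, this graph has the even level $D$, so $v_t=v_{t-1}$ in both runs. If $i\ge2$, it has level $0$, so $u_t=u_{t-1}$ in both runs. The induction hypothesis finishes the proof. ∎

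A *$t$-round procedure with factor $\kappa$* lets every agent return a value after $t$ rounds. The returned values must lie in the convex hull of the inputs, and their diameter must be at most $\kappa$ times the diameter of the inputs.

**Lemma 3.** *For every $t\ge0$, the model $\mathcal T$ has a $t$-round procedure with factor $2(D+1)^{n-2-t}$.*

*Proof.* Agents exchange their views for $t$ rounds. If $t<n-2$, they return their inputs. Otherwise let $T=t-n+2$.

Each agent substitutes its own input for every input that does not occur in its view. It then picks the lexicographically first sequence of graphs in $\mathcal T$ that produces its view from these inputs. The actual sequence is one candidate. The agent returns the midpoint of $u'_T$ and $v'_T$ in the chosen run.

This value lies in the convex hull of the actual inputs. If those have diameter $\Delta$, then the chosen and the actual segment at time $T$ both have length at most $\Delta(D+1)^{-T}$. By Lemma 2 they share an endpoint. Every returned value is thus within $\frac12\Delta(D+1)^{-T}$ of the actual segment, and any two are within $2\Delta(D+1)^{-T}$ of each other. ∎

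**Lemma 4.** *Let $c\ge1$ and $0<\gamma<1$. If a model has a $t$-round procedure with factor $c\gamma^t$ for every $t$, then it has an asymptotic consensus algorithm with contraction rate at most $\gamma$.*

*Proof.* Run the procedures of lengths $1,2,3,\dots$ in succession. Each takes the current outputs as its inputs, and overwrites them when it ends.

By time $t$, some number $b\le\sqrt{2t}$ of procedures have ended, and they account for at least $t-b$ rounds. The outputs then have diameter at most $(c/\gamma)^{\sqrt{2t}}\gamma^t\Delta$, where $\Delta$ is the input diameter. Their convex hulls are nested, so the algorithm solves asymptotic consensus. The valency of any configuration lies in the convex hull of its outputs. Hence $\limsup_t\delta(C_t)^{1/t}\le\gamma$. ∎

### 4.3 Construction of Long Tracks

It remains to build tracks of nearly the maximum length. We use a small part of each in-neighborhood to guarantee (T3), and the rest to make the track long. Throughout, $n$ is sufficiently large.

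Let $k=\lfloor n/8\rfloor$ and $h=4^k$. For each agent $i$, fix a set $W_i\subseteq[n]\setminus\{i\}$ of size $2k$ that contains every agent $j\ne i$ with $j\le k$ or $i<j\le i+k$. The *type* of $X\in Q_i$ is $X\cap W_i$, and the type $W_i$ is called *full*. Each agent has $h$ types, and each type has $q/h$ sets.

A vector $\tau=(\tau_1,\dots,\tau_n)$ of types is *good* if the graph with in-neighborhoods $\tau_i\cup\{i\}$ is non-split and strongly connected. Every graph $G$ with $\mathrm{In}_i(G)\supseteq\tau_i$ for all $i$ then has both properties as well.

**Lemma 5.** *Let $\eta=n^2(3/4)^k+n/h$. There are $J\ge(1-\eta)h^{n-1}$ good vectors $\tau^1,\dots,\tau^J$, none with a full entry, any two of which differ in at least two entries.*

*Proof.* Choose $\tau$ uniformly at random, and call the agents in $[k]$ *hubs*. Consider three events.

- Some two agents have no common in-neighbor among the hubs. This has probability at most $\binom n2(3/4)^k$.
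- Some agent $j>k$ is heard by none of $j-k,\dots,j-1$. This has probability at most $n2^{-k}$.
- Some ordered pair of distinct hubs is not joined by a path of length two through a third hub. This has probability at most $k^2(3/4)^{k-2}$.

If none of them occurs, the graph is non-split. Moreover, every agent has a path to a hub, the hubs reach each other, and every agent hears a hub. So $\tau$ is good.

The three probabilities sum to at most $n^2(3/4)^k$, and a full entry occurs with probability at most $n/h$. Hence at least $(1-\eta)h^n$ vectors are good and have no full entry. Number each agent's types by $\mathbb Z_h$, and group these vectors by the sum of their entries. The largest group has the required properties. ∎

**Lemma 6.** *For every integer $M$ with $3(n-1)\le M\le\frac12(1-2^{-n/20})\,q^{n-1}$, there is a track of length $M$ in which all labels and all entries of points have size $2$ or at least $22$.*

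*Proof.* Call a subset of $[n]$ *ordinary* if its size is between $22$ and $n-2$. At most $n^{22}$ subsets are not ordinary. Let $r=2m+1$ be the largest odd integer not exceeding $q/h-n^{22}$. Every type of every agent contains at least $r$ ordinary sets. Since $q/h\ge2^{3n/4-1}$ and $h^2\le2^{n/2}$, we have
$$r>8nh^2. \tag{1}$$
Since $\frac18\log_2\frac43>\frac1{20}$, we also have
$$Jr^{n-1}\ge(1-\eta)\big(q-h(n^{22}+2)\big)^{n-1}\ge(1-2^{-n/20})\,q^{n-1}. \tag{2}$$
For each agent $i$ and each of its non-full types $\theta$, choose distinct ordinary sets $\langle\theta,b\rangle_i\in Q_i$ of type $\theta$, indexed by $b\in\mathbb Z_r$.

*Step 1: a path for each vector.* Let $\tau$ be one of the vectors of Lemma 5. For $x=(x_3,\dots,x_n)\in\mathbb Z_r^{n-2}$, write $\sigma(x)=x_3+\dots+x_n$. For $0\le s\le m$, define the point
$$p(\tau,x,s)=\big(\langle\tau_2,\sigma(x)+s\rangle_2,\ \langle\tau_3,x_3\rangle_3,\ \dots,\ \langle\tau_n,x_n\rangle_n\big).$$
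Different triples $(\tau,x,s)$ give different points, because $\tau_2,\dots,\tau_n$ determine $\tau$.

Fix an ordering of $\mathbb Z_r^{n-2}$ in which each step adds $m$ to exactly one entry. To obtain one, count through the integers with base-$r$ digits $d_0,\dots,d_{n-3}$, least significant first, and list the vectors
$$m\cdot(d_0-d_1,\ \dots,\ d_{n-4}-d_{n-3},\ d_{n-3}).$$
Each increment adds $1$ modulo $r$ to an initial block of digits, and so adds $m$ to exactly one entry. Every vector is listed once, since $m$ is invertible modulo $r$.

The path $\Pi(\tau)$ goes through the vectors $x$ in this order, and for each it visits $p(\tau,x,0),\dots,p(\tau,x,m)$. If $x'$ follows $x$, then $\sigma(x')=\sigma(x)+m$. So $p(\tau,x,m)$ and $p(\tau,x',0)$ differ in exactly one entry, as required. The path has $(m+1)r^{n-2}-1\ge r^{n-1}/2$ edges.

*Step 2: labels of inner edges.* For $1\le s\le m$, call the edge from $p(\tau,x,s-1)$ to $p(\tau,x,s)$ *inner*, and give it the label
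$$\langle\tau_1,\sigma(x)-s\rangle_1 .$$
We check (T1) for two different inner edges $(\tau,x,s)$ and $(\tau',x',s')$ with the same label. They satisfy $\tau_1=\tau'_1$ and $\sigma(x)-\sigma(x')=s-s'$ in $\mathbb Z_r$.

If $\tau\ne\tau'$, the two vectors differ in at least two of the entries $2,\dots,n$, and so do the endpoints. Now let $\tau=\tau'$. Then $x\ne x'$, since otherwise $s=s'$ as well. If $x$ and $x'$ differ in two or more entries, we are done.

If they differ in exactly one entry, then $\sigma(x)\ne\sigma(x')$, and so $s\ne s'$. Entry $2$ of an endpoint of the first edge has index $\sigma(x)+s-e$, and that of an endpoint of the second has index $\sigma(x')+s'-e'$, where $e,e'\in\{0,1\}$. The difference is
$$(2s-e)-(2s'-e').$$
It is nonzero modulo $r$, because $2s-e$ and $2s'-e'$ are distinct members of $\{1,\dots,2m\}$. The endpoints therefore differ in entry $2$ as well.

*Step 3: joining the paths.* A *sweep* between two points that differ in every entry is the path of $n-1$ edges that changes the entries in the order $2,\dots,n$.

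For each $i\ge2$, choose $h^2+1$ distinct ordinary sets of full type in $Q_i$, which is possible by (1). Call one of them $F_i^*$, and index the others as $F_i(\theta,\theta')$ by pairs of types. Define points $f^0$, $f^j$ for $1\le j<J$, $f^*$, and $g$ by their entries:
$$f^0_i=[n],\qquad f^j_i=F_i(\tau_i^j,\tau_i^{j+1}),\qquad f^*_i=F_i^*,\qquad g_i=[n]\setminus\{1\}.$$
With $z_0$ as in (T2), join consecutive members of the list
$$z_0,\ f^0,\ \Pi(\tau^1),\ f^1,\ \Pi(\tau^2),\ \dots,\ f^{J-1},\ \Pi(\tau^J)$$
by sweeps. By (2), the result has at least $M$ edges. Keep its first $M-2(n-1)$ edges, which include the entire first sweep, and let $\bar z$ be the point reached. Append sweeps from $\bar z$ to $f^*$ and from $f^*$ to $g$. The total length is now $M$.

We check that no point occurs twice. This is clear within a single sweep, and among the points of the paths $\Pi(\tau)$. The other points fall into three groups.

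- The points after $\bar z$ are the only ones whose entry $2$ is $F_2^*$ or $[n]\setminus\{1\}$. That entry tells the last two sweeps apart.
- Among the remaining points, those before $\Pi(\tau^1)$ are the only ones with an entry that is not ordinary. Those before $f^0$ are recognized by an entry of size $2$.
- Among the rest, a point strictly between $\Pi(\tau^j)$ and $\Pi(\tau^{j+1})$ has an entry of full type, unlike the points of the paths $\Pi(\tau)$. If entry $2$ has full type, the point lies on the sweep to $f^j$, and its entries determine $\tau^j_2,\dots,\tau^j_n$. Otherwise it lies on the sweep from $f^j$, and its entries determine $\tau^{j+1}_2,\dots,\tau^{j+1}_n$. In both cases the point determines its sweep.

*Step 4: labels of outer edges.* Call all edges that are not inner *outer*. Two outer edges *conflict* if an endpoint of one and an endpoint of the other lie on a common line.

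Fix a line on which entry $i$ varies. We count the endpoints of outer edges on it. Each is a point of a sweep, or has the form $p(\tau,x,s)$ with $s\in\{0,m\}$.

For the first kind, entry $i$ equals that of one of the two ends of the sweep. This leaves at most $5+h^2+2h$ possibilities: five from $z_0,f^0,\bar z,f^*,g$, at most $h^2$ from the points $f^j$, and at most $2h$ from the first and last points of the paths $\Pi(\tau)$. For the second kind, the type of entry $i$ and the value of $s$ determine the point on the line, which leaves at most $2h$ possibilities. The total is at most $h^2+4h+5\le2h^2$.

An edge has two endpoints, each point lies on $n-1$ lines, and each point belongs to at most two edges. So an outer edge conflicts with fewer than $8nh^2$ others. Label the very first edge $[n]$. By (1), we can greedily label the remaining outer edges with ordinary sets of full type in $Q_1$ so that conflicting edges get different labels. Inner labels do not have full type. This proves (T1). Condition (T2) and the restriction on sizes hold by construction.

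*Step 5: condition (T3).* Every outer label has full type, and so contains agent $2$.

The graph $([n],z_0)$ is non-split and strongly connected. In every other graph along the first sweep, everyone hears agent $1$, agent $1$ hears agent $2$, and agent $2$ hears everyone. These graphs have both properties too.

Each graph along the part from $f^0$ to $f^*$ satisfies $\mathrm{In}_i\supseteq\tau_i$ for all $i$, for some good vector $\tau$. So it is non-split and strongly connected.

After the first step of the last sweep, everyone hears agent $2$, and agent $2$ hears all of $2,\dots,n$. These graphs are non-split, and $2,\dots,n$ are roots. Agent $n$ hears agent $1$ until the last point is reached, since $1\in F_n^*$. Thus agent $1$ is a root in all these graphs except the last, in which no other agent hears it. ∎

### 4.4 Proof of Theorem 2

Apply Lemma 6 with $M=D/2$, and let $\mathcal T$ be the model of the resulting track. Its in-neighborhoods have the stated sizes. By Lemma 1, it is non-split, has $\alpha$-diameter $D$, and does not allow exact consensus. Proposition 2 gives $\rho(\mathcal T)\ge1/(D+1)$. Lemmas 3 and 4 give an algorithm with contraction rate at most $1/(D+1)$. ∎

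## 5 Tight Bound for Convex Combination Algorithms: the Price of Averaging

We now add graphs that hinder convex combination algorithms but help general ones. Each of them reveals one of its roots to all agents. A general algorithm can use this to agree exactly. A convex combination algorithm cannot, because some agent may know where it should move and still be unable to move there.

Let $n\ge38$ and $P=\{1,\dots,19\}$. For $\ell\in P$ and $j\in[n]$, put $X_j^\ell=P\cup\{19+\ell,\,j\}$. The model $\mathcal L$ consists of the following graphs, for all $\ell\in P$. We call $\ell$ their *leader*.

- In the graph $A_\ell$, agent $\ell$ hears only itself, and every other agent $j$ hears $X_j^\ell$.
- Let $U\subseteq P\setminus\{\ell\}$ have three elements whose sum is $\ell$ modulo $19$, and let $o\in U$. In the graph $B_{\ell,U,o}$, agent $o$ hears $U$, and every other agent $j$ hears $X_j^\ell$.

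The model is non-split, since everyone hears $\ell$ in $A_\ell$ and everyone hears $o$ in $B_{\ell,U,o}$.

**Theorem 3.** *Let $n$, $D$, and $\mathcal T$ be as in Theorem 2. The model $\mathcal T\cup\mathcal L$ is non-split, exact consensus is unsolvable in it, and*
$$\rho(\mathcal T\cup\mathcal L)=\frac1{D+1},\qquad \rho_{\rm cvx}(\mathcal T\cup\mathcal L)\ge\frac12 .$$
*For $d=1$, the last inequality is an equality.*

We use a theorem of Dias da Silva and Hamidoune [7]: if $p$ is prime and $O\subseteq\mathbb Z_p$, then the sums of three distinct elements of $O$ take at least $\min\{p,\,3|O|-8\}$ values. In particular, any nine agents of $P$ include three with any prescribed sum modulo $19$.

**Lemma 7.** *Consider a convex combination algorithm that solves asymptotic consensus in a model containing $\mathcal L$, and let $\Delta>0$. It has an execution with input diameter $\Delta$ in which, for every $t$, both the diameter of the outputs and $\delta(C_t)$ are at least $2^{-t}\Delta$.*

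*Proof.* Inputs on a straight line keep all outputs on that line, so we may assume $d=1$. Give agent $1$ the input $0$ and all other agents the input $\Delta$. We maintain the following invariant, which holds at $t=0$:

> There are an agent $\ell\in P$ and a set $O\subseteq P\setminus\{\ell\}$ of nine agents whose outputs at time $t$ all lie on the same side of $y^\ell(t)$, at distance at least $2^{-t}\Delta$ from it.

Assume that it holds at time $t$. By symmetry, let the outputs of $O$ lie above $y^\ell(t)$. Choose a three-element set $U\subseteq O$ with sum $\ell$ modulo $19$, and an agent $o\in U$.

The $17$ agents of $P\setminus\{\ell,o\}$ have the same in-neighbors in $A_\ell$ and in $B_{\ell,U,o}$. They therefore compute the same next outputs under both graphs. Let $\mu=y^\ell(t)+2^{-t-1}\Delta$.

If nine of these outputs are at least $\mu$, choose $G_{t+1}=A_\ell$. Agent $\ell$ hears only itself and must keep its output. The invariant holds for $\ell$ and those nine agents.

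Otherwise nine of these outputs are below $\mu$, and we choose $G_{t+1}=B_{\ell,U,o}$. Agent $o$ hears only agents in $O$, so
$$y^o(t+1)\ge y^\ell(t)+2^{-t}\Delta=\mu+2^{-t-1}\Delta .$$
The invariant holds for $o$ and those nine agents.

Finally, let $j\in P$. If the adversary plays $A_j$ forever after time $t$, then agent $j$ never changes its output again. Hence $y^j(t)$ belongs to the valency of $C_t$, and the invariant gives $\delta(C_t)\ge2^{-t}\Delta$. ∎

**Lemma 8.** *Exact consensus is solvable in $\mathcal L$. For every $t\ge0$, the model $\mathcal T\cup\mathcal L$ has a $t$-round procedure with factor $2(D+1)^{20(n-2)-t}$.*

*Proof.* The leader $\ell$ of a graph in $\mathcal L$ is a root. Indeed, every agent hears $\ell$, except for $o$ in $B_{\ell,U,o}$, which hears two agents that do.

Every agent $j$ can read the leader off its own in-neighborhood. If that set has size $1$, the leader is $j$. If it has size $3$, the leader is its sum modulo $19$. Otherwise $19+\ell$ is its unique element outside $P\cup\{j\}$, or equals $j$ if there is no such element.

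Let agents forward all inputs they know. Among any $19(n-2)+1$ rounds with graphs in $\mathcal L$, some agent is the leader at least $n-1$ times. In each round that it leads, its input reaches a new agent, unless everyone already knows it. All agents can therefore return the input of the smallest agent that has led at least $n-1$ rounds. This solves exact consensus in $\mathcal L$.

In-neighborhoods in $\mathcal L$ have size $1$, $3$, $20$, or $21$, and these sizes do not occur in $\mathcal T$. So in $\mathcal T\cup\mathcal L$, all agents know to which part each round's graph belongs. They forward inputs in all rounds. In addition, they maintain the views of Section 4.2, which they update only in rounds with graphs in $\mathcal T$.

If more than $19(n-2)$ of the $t$ graphs lie in $\mathcal L$, the agents return a common input as above. Otherwise their views are those of a run in $\mathcal T$ of a commonly known length $t'\ge t-19(n-2)$, and they return the values given by Lemma 3. ∎

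*Proof of Theorem 3.* The union is non-split. Since it contains $\mathcal T$, exact consensus is unsolvable in it, and Proposition 2 bounds its rate from below by $1/(D+1)$. Lemmas 8 and 4 give the matching algorithm. Lemma 7 gives $\rho_{\rm cvx}\ge1/2$, which the midpoint algorithm matches for $d=1$. ∎

The ratio $\log\rho(\mathcal N)/\log\rho_{\rm cvx}(\mathcal N)$ compares the bits of agreement per round that the two classes of algorithms achieve.

**Corollary 2.** *Let $d=1$. Over all non-split models $\mathcal N$ on $n$ agents in which exact consensus is unsolvable,*
$$\max_{\mathcal N}\ \frac{\log\rho(\mathcal N)}{\log\rho_{\rm cvx}(\mathcal N)}=(n-1)^2+O(1/n).$$

*Proof.* Every such model satisfies $1/L_n\le\rho\le\rho_{\rm cvx}\le1/2$. The ratio is thus at most $\log_2L_n\le(n-1)^2+\log_2\frac n{n-1}$. Theorem 3 with the largest admissible $D$ gives the ratio $\log_2(D+1)\ge(n-1)^2-2^{-\Omega(n)}$. ∎

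The restriction to models without exact consensus is necessary. By Lemmas 7 and 8, we have $\rho(\mathcal L)=0$ and $\rho_{\rm cvx}(\mathcal L)\ge1/2$.

## 6 Approximate Consensus

In approximate consensus, agents are given a tolerance $\varepsilon$ and an upper bound $\Delta$ on the diameter of the inputs. Each must eventually decide, once, on a value in the convex hull of the inputs. Any two decisions must be within $\varepsilon$ of each other.

**Theorem 4.** *Let $0<\varepsilon\le\Delta$.*

1. *In every model on $n$ agents in which exact consensus is unsolvable, the worst-case decision time of every approximate consensus algorithm is at least $\log_{L_n}\frac{\Delta}{\varepsilon n}$.*
2. *In the models $\mathcal T$ and $\mathcal T\cup\mathcal L$ of Theorems 2 and 3, the optimal worst-case decision time lies between*
$$\log_{D+1}\frac{\Delta}{\varepsilon n}\qquad\text{and}\qquad\Big\lceil\log_{D+1}\frac{2\Delta}{\varepsilon}\Big\rceil+20(n-2).$$
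3. *In $\mathcal T\cup\mathcal L$, every convex combination algorithm for asymptotic consensus needs at least $\log_2\frac\Delta\varepsilon$ rounds, in the worst case, to bring its outputs within $\varepsilon$ of each other.*

*Proof.* Part (1) is trivial if $\Delta\le\varepsilon n$, and otherwise follows from Theorem 1 and Proposition 2. The lower bound in (2) is Proposition 2 applied to $\mathcal T$. For the upper bound, run the procedure of Lemma 8 for the stated number of rounds and decide on the returned values. Part (3) follows from Lemma 7. ∎

## 7 Conclusions

We determined, up to a factor of $1+O(1/n)$, the smallest contraction rate that $n$ agents can achieve when exact consensus is unsolvable. The construction shows that the bound $1/(D+1)$ of Függer, Nowak, and Schwarz is attained, for large $n$, at all even $\alpha$-diameters from $6n$ to nearly the maximum. Their optimality result for averaging does not extend to arbitrary non-split models: convex combination algorithms can be slower by a factor of about $(n-1)^2$, regardless of their memory.

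Our models are built to be extremal, and our algorithms are not computationally efficient. We leave open the remaining factor of $1-1/n$ in Corollary 1, the tightness of $1/(D+1)$ for large odd $D$, and whether these rates can be reached with bounded messages.

## References

[1] Z. B. Aab, D. Melnyk, and S. Schmid. New contraction bounds for multidimensional asymptotic consensus in dynamic networks. arXiv:2610.11805, 2026.

[2] H. L. Abbott and P. F. Dierker. Snakes in powers of complete graphs. *SIAM J. Appl. Math.* 32, 1977.

[3] H. L. Abbott and M. Katchalski. Further results on snakes in powers of complete graphs. *Discrete Math.* 91, 1991.

[4] B. Charron-Bost, M. Függer, and T. Nowak. Approximate consensus in highly dynamic networks: the role of averaging algorithms. *ICALP*, 2015.

[5] B. Charron-Bost, M. Függer, and T. Nowak. Fast, robust, quantizable approximate consensus. *ICALP*, 2016.

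[6] É. Coulouma, E. Godard, and J. Peters. A characterization of oblivious message adversaries for which consensus is solvable. *Theoret. Comput. Sci.* 584, 2015.

[7] J. A. Dias da Silva and Y. O. Hamidoune. Cyclic spaces for Grassmann derivatives and additive theory. *Bull. London Math. Soc.* 26, 1994.

[8] D. Dolev, N. A. Lynch, S. S. Pinter, E. W. Stark, and W. E. Weihl. Reaching approximate agreement in the presence of faults. *J. ACM* 33, 1986.

[9] T. Fevat and E. Godard. Minimal obstructions for the coordinated attack problem and beyond. *IPDPS*, 2011.

[10] M. Függer and T. Nowak. Fast multidimensional asymptotic and approximate consensus. *DISC*, 2018.

[11] M. Függer, T. Nowak, and M. Schwarz. Tight bounds for asymptotic and approximate consensus. *J. ACM* 68, 2021. Section numbers refer to arXiv:1705.02898.

[12] G. Hoest and N. Shavit. Toward a topological characterization of asynchronous complexity. *SIAM J. Comput.* 36, 2006.

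[13] H. Narayanan. Distributed averaging in the presence of a sparse cut. arXiv:0803.3642, 2008.

[14] K. Winkler, A. Paz, H. Rincon Galeana, S. Schmid, and U. Schmid. The time complexity of consensus under oblivious message adversaries. *ITCS*, 2023. arXiv:2202.12397.

[15] J. Wojciechowski. On the length of snakes in powers of complete graphs. *J. London Math. Soc.* 71, 2005.
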